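# HOW SMALL CAN A TOTALLY UNIMODULAR MODEL OF A PIECEWISE LINEAR FUNCTION BE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Padberg proved that the incremental model of a piecewise linear function with $k$ pieces is locally ideal by observing that its scaled constraint matrix is totally unimodular. That model has $2k$ inequalities and $k-1$ zero-one variables. We study how far these numbers can be lowered among models with a bounded relaxation, a totally unimodular matrix and an integer right-hand side. If one constraint system must serve all function values, then the least number of integer variables is $\Theta(\sqrt k)$ and the least number of inequalities is $k+\Theta(\sqrt k)$. If the model is built for a single convex or concave function with $k$ distinct slopes, it still needs at least $(k+1)/3$ inequalities. Without total unimodularity, $O(\log k)$ inequalities are known to suffice for the interpolant of $x^2$ at $k=2^L$ equal pieces.

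## Introduction

A separable nonlinear function is usually brought into a mixed-integer program by replacing each of its terms by a piecewise linear function. Padberg (1998) compared the two classical ways of doing so. He showed that the incremental model, his Model I, is *locally ideal*: the extreme points of its linear programming relaxation satisfy the integrality requirements. For $k$ pieces, and after scaling, the constraints of Model I are

$$1\ge y_1\ge z_1\ge y_2\ge\dots\ge z_{k-1}\ge y_k\ge 0, \tag{1}$$

with integer $z_\ell$. His proof consists of the remark that (1) is totally unimodular.

Smaller models have been found since. The model of Vielma and Nemhauser (2011) is locally ideal, with $\lceil\log_2k\rceil$ zero-one variables and $k+O(\log k)$ inequalities. Vielma (2018) proved that $k+\Theta(\log k)$ is optimal for ideal zero-one models that have no continuous variables besides the weights of the breakpoints. For special functions much more is possible. Beach, Hildebrand and Huchette (2022) model the interpolant of $x^2$ at $k=2^L$ equal pieces with $O(\log k)$ variables and constraints, though their model is not ideal.

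We ask how much of these savings can be had with a totally unimodular matrix, allowing arbitrary auxiliary variables and general integer variables. We are not aware of earlier lower bounds for this class. In Section 1 we give a totally unimodular model with about $2\sqrt k$ zero-one variables and $k+3\sqrt k$ inequalities. In Section 2 we show that the order $\sqrt k$ is optimal in both counts when the constraints do not depend on the function values. That bound extends to locally ideal models with bounded subdeterminants.

Sections 3 and 4 treat models tailored to one function, where no such independence can be used. We show that every convex or concave function with $k$ distinct slopes needs $\Omega(k)$ inequalities. The closest earlier result that we know is due to Hrubeš and Yehudayoff (2021). They prove a linear lower bound for monotone arithmetic circuits whose monomials project to points in convex position, which covers models by paths in an acyclic network. For general totally unimodular systems we use the decomposition theorem of Seymour (1980).

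Let $a_0<\dots<a_k$ be breakpoints with values $b_0,\dots,b_k$. Let $\widehat\phi$ be the piecewise linear interpolant and $\Gamma\subset\mathbb R^2$ its graph. A *model* of $\widehat\phi$ consists of a polytope

$$Q=\{u\in\mathbb R^p: Bu\le\beta,\ B'u=\beta'\}, \tag{2}$$

a set $I\subseteq\{1,\dots,p\}$ of integer variables, and an affine map $\pi:\mathbb R^p\to\mathbb R^2$ such that

$$\pi(M)=\Gamma,\qquad\text{where } M=\{u\in Q: u_I\in\mathbb Z^I\}. \tag{3}$$

We write $r=|I|$, and $t$ for the number of rows of $B$. Thus bounds on variables count as inequalities, and equations are free. The *constraint matrix* consists of the rows of $B$ and $B'$.

The model is *locally ideal* if all extreme points of $Q$ lie in $M$. It is *totally unimodular* if its constraint matrix is totally unimodular and $\beta,\beta'$ are integer. Such a model is locally ideal. Nothing is required of the coefficients of $\pi$.

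A model is *universal* if, with $Q$, $I$ and the first component $x(u)$ of $\pi$ fixed, (3) can be achieved for every choice of $b_0,\dots,b_k$ by changing the second component. Padberg's three models and the model of Vielma and Nemhauser are universal.

## 1. A two-level model

We group the pieces into blocks. One set of zero-one variables selects the block. A single copy of (1), shared by all blocks, selects the position within it. This is a simple combination of known encodings; see Yıldız and Vielma (2013) for such encodings in general.

Let $q=\lceil\sqrt k\,\rceil$ and $n=\lceil k/q\rceil\le q$. We use a weight $\omega_{ij}$ for all $0\le i\le n-1$ and $0\le j\le q$ with $iq+j\le k$. There are $k+n$ weights. Abbreviating $S_j=\sum_i\sum_{l\ge j}\omega_{il}$, we consider

$$x=\sum_{i,j}a_{iq+j}\,\omega_{ij},\qquad \widehat\phi(x)=\sum_{i,j}b_{iq+j}\,\omega_{ij}, \tag{4}$$

$$\omega\ge0,\qquad \sum_{i,j}\omega_{ij}=1,\qquad \sum_j\omega_{ij}=\eta_i\quad\text{for }1\le i\le n-1, \tag{5}$$

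$$S_j\ge z_j\ge S_{j+1}\quad\text{for }1\le j\le q-1, \tag{6}$$

where the $\eta_i$ and $z_j$ are integer. Here (4) defines $\pi$, and (5), (6) define $Q$.

**Theorem 1.** *The system (4), (5), (6) is a universal, totally unimodular model. It has at most $2\lceil\sqrt k\,\rceil-2$ integer variables, all of them zero-one, and at most $k+3\lceil\sqrt k\,\rceil-2$ inequalities.*

**Proof.** There are $n+q-2$ integer variables and $k+n+2(q-1)$ inequalities. All variables lie in $[0,1]$.

If $\eta$ is integer, then all weight lies in one block $i$. If $z$ is integer, then by (6) it consists of $h$ ones followed by zeros, where $0\le h\le q-1$. All weight then lies in the positions $h$ and $h+1$. Conversely, every choice of weights on two consecutive positions of one block extends to a point of $M$. Hence (3) holds for all $b_0,\dots,b_k$.

We check total unimodularity by the criterion of Ghouila-Houri (Schrijver 1986, Theorem 19.3). The unit rows $\omega\ge0$ can be ignored. Given a subset of the other rows, we must sign them so that their sum has entries $0,\pm1$.

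Write the rows of (6) in the order $S_1-z_1,\ S_2-z_1,\ S_2-z_2,\ S_3-z_2,\dots$, and give the chosen ones alternating signs, starting with $+$. Each $\omega_{ij}$ occurs in an initial segment of this list and so receives $0$ or $1$. Each $z_j$ occurs in two consecutive rows and so receives $0$ or $\pm1$.

If the row $\sum_{i,j}\omega_{ij}$ is chosen, give it the sign $-$ and give the chosen rows $\sum_j\omega_{ij}-\eta_i$ the sign $+$. Otherwise give the latter rows the sign $-$. In both cases each $\omega_{ij}$ receives a further $0$ or $-1$, and each $\eta_i$ occurs at most once. ∎

## 2. Universal models

We use the following theorem of Lee, Paat, Stallknecht and Xu (2023), which for $\Delta=1$ is due to Heller (1957).

> Let an integer matrix have $\mu$ rows, rank $\mu$, and all $\mu\times\mu$ minors at most $\Delta$ in absolute value. If its columns are nonzero and pairwise non-parallel, then there are at most $\Delta^2\mu(\mu+1)/2$ of them.

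The midpoint argument in the next proof is the usual one for bounding the number of integer variables; see Lubin, Vielma and Zadik (2022). By itself it gives only a logarithmic bound.

**Theorem 2.** *Consider a universal, locally ideal model whose constraint matrix is integer and has all square subdeterminants at most $\Delta\ge1$ in absolute value. Then*

$$r>\frac{\sqrt k}{\Delta}-\frac32\qquad\text{and}\qquad t>k+\frac{\sqrt k}{\Delta}-\frac12 .$$

**Proof.** Take for $(b_0,\dots,b_k)$ each unit vector $e_\ell$ in turn. Universality gives affine functions $\xi_0(u),\dots,\xi_k(u)$ which on $M$ are the interpolation weights of $x(u)$. Thus $\xi(M)$ is the union of the $k$ segments $[e_{\ell-1},e_\ell]$. Let $L$ be the linear space parallel to the affine hull of $Q$, and let $m\le r$ be the rank of the map $\delta\mapsto\delta_I$ on $L$.

*(a) The number of inequalities.* The vector $u_I$ takes finitely many values on $M$. So for each $\ell$ there are two points of $M$ with the same $u_I$ and with different images in $[e_{\ell-1},e_\ell]$. The $k$ vectors $e_\ell-e_{\ell-1}$ are linearly independent. Hence $\{\delta\in L:\delta_I=0\}$ has dimension at least $k$, and

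$$t\ge\dim Q+1\ge k+m+1 .$$

It remains to prove that $m>\sqrt k/\Delta-3/2$. We may assume $k\ge2$.

*(b) A face that is a simplex.* Let $J$ be the set of even indices in $\{0,\dots,k\}$, and let $N=|J|\ge(k+1)/2$. Since the model is locally ideal, $\xi\ge0$ and $\sum_\ell\xi_\ell=1$ hold on $Q$. So

$$Q'=\{u\in Q:\xi_\ell(u)=0\text{ for all odd }\ell\}$$

is a face of $Q$. Each of its extreme points has $\xi=e_\ell$ for some $\ell\in J$. Every $\ell\in J$ occurs, because the face $\xi_\ell=1$ is nonempty.

Choose a linear function $c$ with distinct values on the extreme points of $Q$. Let $u^\ell$ minimize $c$ among the extreme points with $\xi=e_\ell$. The affine function $c(u)-\sum_{\ell\in J}c(u^\ell)\xi_\ell(u)$ is nonnegative at the extreme points of $Q'$, and among them it vanishes exactly at the $u^\ell$. Therefore

$$G=\operatorname{conv}\{u^\ell:\ell\in J\}$$

is a face of $Q$. It is a simplex with barycentric coordinates $\xi_\ell$.

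The vectors $u^\ell_I$ are distinct. Otherwise the midpoint of two of the $u^\ell$ would lie in $M$ and have two nonconsecutive positive weights. Choose a minimal set of integer variables that determines $u_I$ on the affine hull of $G$. Let it have $\mu-1\le m$ members, and let $z^\ell$ be their values at $u^\ell$. The vectors $(1,z^\ell)$ are distinct and span $\mathbb R^\mu$.

*(c) Determinants.* The affine hull of $G$ is defined by $p-N+1$ linearly independent constraints $B_0u=\beta_0$ taken from (2). For each $\ell\in J$, some inequality of (2) defines the facet of $G$ opposite to $u^\ell$. On $G$ its slack equals $\alpha_\ell\xi_\ell$ for some $\alpha_\ell>0$. Put

$$w_\ell=(1,z^\ell)/\alpha_\ell\in\mathbb R^\mu .$$

Homogenize the constraints with a new variable $u_0$. For $S\subseteq J$ with $|S|=\mu$, let $R_S$ be the square matrix of order $p+1$ with these rows:

- the rows of $B_0u-\beta_0u_0$;
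- the homogenized slacks belonging to the $\ell\in J\setminus S$;
- the unit rows of $u_0$ and of the $\mu-1$ chosen variables.

Expanding along the unit rows shows that $\det R_S$ is an integer of absolute value at most $\Delta$.

The $N$ vectors $(u^\ell,1)/\alpha_\ell$ form a basis of the solution space of $B_0u=\beta_0u_0$. Complete them to a nonsingular matrix $V$ by columns on which $B_0u-\beta_0u_0$ takes the unit vectors as values. Then $R_SV$ is block triangular. On the column $(u^\ell,1)/\alpha_\ell$ the slack belonging to $\ell$ equals one, and the slacks belonging to the other indices vanish. Consequently

$$\det(w_\ell:\ell\in S)=\pm\det V\cdot\det R_S , \tag{7}$$

where $V$ does not depend on $S$.

By (7) and Cramer's rule, the $w_\ell$ have rational coordinates with respect to any basis chosen among them. They therefore generate a lattice. Written in a basis of this lattice, they form an integer matrix whose $\mu\times\mu$ minors have greatest common divisor one. By (7) these minors are, up to sign, the integers $\det R_S$ divided by their greatest common divisor. So they are at most $\Delta$ in absolute value.

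The columns are nonzero and pairwise non-parallel, since the $z^\ell$ are distinct. The theorem quoted above gives

$$k+1\le2N\le\Delta^2\mu(\mu+1)<\Delta^2(m+3/2)^2 . \qquad ∎$$

With $\Delta=1$, Theorems 1 and 2 settle the order of both counts for universal, totally unimodular models. The least number of integer variables lies between $\sqrt k-3/2$ and $2\sqrt k$. The least number of inequalities lies between $k+\sqrt k-1/2$ and $k+3\sqrt k+1$.

Theorem 2 also shows that a universal, locally ideal model with $O(\log k)$ integer variables must have a subdeterminant of size $\Omega(\sqrt k/\log k)$, however it is written with an integer matrix.

## 3. Points that differ by circuits

A model built for one function need not contain the weights $\xi_\ell$, even implicitly, so the preceding proof does not apply to it. In this section we prove the combinatorial theorem that takes its place.

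A nonzero vector of a subspace $L\subseteq\mathbb R^E$ is *elementary* if its support is minimal. The subspace is *regular* if in each elementary vector all nonzero entries have the same absolute value. The elementary vectors with entries $0,\pm1$ are then its *circuits*. We call a matrix regular if its kernel is regular. Totally unimodular matrices are regular, and deleting columns preserves regularity.

We need two known facts. The first is due to Tutte (1965).

**(F1)** Every integer vector $\delta$ of a regular subspace is a sum of circuits, repetitions allowed, each of which has the sign of $\delta$ wherever it is nonzero.

The second is the theorem of Seymour (1980), combined with the uniqueness of the representation of a regular matroid. See also Oxley (2011, Chapter 13) and Schrijver (1986, Section 19.4).

**(F2)** For every regular matrix $A$ with column set $E$, one of the following holds.

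- (a) Up to signs of coordinates, $\ker A$ is the space of circulations of a directed graph.
- (b) Up to signs of coordinates, $\ker A$ is the space of potential differences on the arcs of a connected directed graph.
- (c) The matroid of $A$ is $R_{10}$, so that $\dim\ker A=5$.
- (d) $A$ is a 1-, 2- or 3-sum. That is, its columns split into submatrices $A_1,A_2$, and there is a matrix $T$ with these properties:
  - $T$ has no column, or one nonzero column, or three columns of rank two with sum zero;
  - the column spaces of $A_1$ and $A_2$ intersect within that of $T$;
  - $[A_1\ T]$ and $[A_2\ T]$ are regular;
  - each of $A_1$ and $A_2$ has more columns than $T$.

A *clique* of a regular subspace $L$ is a finite nonempty set $X\subset\mathbb Z^E$ such that the difference of any two distinct points of $X$ is a circuit of $L$. We write $\dim X$ for the dimension of its affine hull.

**Theorem 3.** *A clique of dimension $d$ in a regular subspace has at most $f(d)=\max\{d+1,\ 3d/2\}$ points.*

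The six permutation matrices of order three form a clique of dimension four, so the points of a clique need not be affinely independent. We first treat the basic cases of (F2).

**Lemma 1.** *If $d\le3$, then $|X|\le d+1$. If $d\le5$, then $|X|\le d+2$.*

**Proof.** Modulo 2, the vectors $(1,u)$ with $u\in X$ have rank at most $d+1$. Call a nonempty subset of $X$ a *dependency* if its vectors sum to zero modulo 2. A dependency has even size. It cannot have size two, because a circuit is nonzero modulo 2.

Suppose $\{u^1,u^2,u^3,u^4\}$ is a dependency. The circuits $u^1-u^2$ and $u^3-u^4$ have the same support. After renumbering they are therefore equal, say to $C$. Let $D=u^1-u^3$. Both $D+C=u^1-u^4$ and $D-C=u^2-u^3$ have entries $0,\pm1$. So $C$ and $D$ have disjoint supports, and $D+C$ is not elementary, a contradiction.

Thus every dependency has at least six points. Any $d+2$ points contain a dependency, which proves the first claim. Any $d+3$ points contain two different dependencies $S,S'$, and $S\triangle S'$ is a third. Then

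$$18\le|S|+|S'|+|S\triangle S'|=2|S\cup S'|\le2(d+3),$$

so $d\ge6$. ∎

**Lemma 2.** *In case (a) of (F2), $|X|\le d+2$. In case (b), $|X|=d+1$.*

**Proof.** Translate $X$ so that $0\in X$.

In case (b), each nonzero point of $X$ comes from a potential that, up to a constant, is the indicator of a nonempty proper set of nodes. The same holds for the difference of two points. So the difference of two of these indicators cannot take both values $1$ and $-1$. The node sets therefore form a chain, and their indicators are linearly independent modulo constants.

In case (a), no two points of $X$ have opposite signs on an arc, since their difference has entries $0,\pm1$. After reversing some arcs, all nonzero points of $X$ are directed cycles. Let $o_v(C)$ be the flow that a circulation $C$ sends out of node $v$, and consider the bilinear form

$$\langle C,C'\rangle=\sum_v o_v(C)\,o_v(C')-\sum_e C_eC'_e .$$

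For directed cycles it counts the common nodes minus the common arcs. In particular $\langle C,C\rangle=0$. We claim that $\langle C,C'\rangle$ is odd for distinct nonzero $C,C'\in X$.

Let $U$ be the set of common nodes that $C$ and $C'$ leave by different arcs, so that $|U|=\langle C,C'\rangle$. The cycles are distinct, and they have a common node because $C-C'$ is a circuit. Hence $U\ne\emptyset$. For $v\in U$, let $P_v$ be the part of $C$ from $v$ to the next node $\sigma(v)$ of $U$. Define $P'_v$ and $\sigma'(v)$ in the same way for $C'$. Both $\sigma$ and $\sigma'$ are cyclic permutations of $U$.

Let $O$ be an orbit of $\sigma'^{-1}\sigma$. Then $\sigma(O)=\sigma'(O)$, and so

$$Z=\sum_{v\in O}(P_v-P'_v)$$

is a circulation. From a common arc the two cycles run together up to the next node $w\in U$. That arc thus lies in the part of $C$ ending at $w$ and in the part of $C'$ ending at $w$, and it cancels in $Z$. Hence the support of $Z$ lies in that of $C-C'$.

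For $v\in U$, the support of $Z$ contains the first arc of $P_v$ exactly when $v\in O$. Since $C-C'$ is elementary, $O=U$. So $\sigma'^{-1}\sigma$ is a cycle of length $|U|$. It is also an even permutation, because $\sigma$ and $\sigma'$ have the same sign. Therefore $|U|$ is odd, as claimed.

The matrix of the form on the $|X|-1$ nonzero points has rank at most $d$. Modulo 2 it is the all-ones matrix minus the identity, which has rank at least $|X|-2$. Hence $|X|\le d+2$. ∎

**Proof of Theorem 3.** We use induction on $|E|$, with $L=\ker A$. Lemma 1 covers all cliques with $d\le5$, and thus case (c) of (F2). For $d\ge6$, Lemma 2 covers cases (a) and (b). So let (d) hold, and translate $X$ so that $0\in X$.

Write each $u\in X$ as $(u_1,u_2)$ and call

$$g(u)=A_1u_1=-A_2u_2$$

its *state*. It lies in the column space of $T$.

*Step 1: two different states differ by plus or minus a column of $T$.* Let $u-v=(C_1,C_2)$ and $g=A_1C_1\ne0$. Both $C_i$ are nonzero, so the columns $D_i$ in the support of $C_i$ are linearly independent. Since $u-v$ is elementary, the spans of $D_1$ and $D_2$ meet exactly in the line through $g$.

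If $T$ is a single column $h$, then $[D_1\ h]$ has a one-dimensional kernel. Regularity gives $g=\pm h$.

If $T$ has three columns, then one of the two spans, say that of $D_1$, does not contain the plane of $T$. For any two columns $h,h'$ of $T$, the matrix $[D_1\ h\ h']$ then has a one-dimensional kernel. By regularity, the coefficients of $g$ in the basis $h,h'$ are $0$ or $\pm1$. This holds for all three bases. If $h''$ is the third column, then $h+h'=-h''$ and $h-h'=2h+h''$. So $g$ is plus or minus a column.

In suitable coordinates, the columns of $T$ and their negatives are unit vectors of a Euclidean plane. The states then have mutual distance one. Hence they are affinely independent points $g_1,\dots,g_s$ with $s\le3$. Moreover, $s=2$ requires $T$ to have a column, and $s=3$ requires it to have three.

*Step 2: counting.* If $g(u)=g(v)$, then $(u_1-v_1,0)\in L$. Since $u-v$ is elementary, $u_1=v_1$ or $u_2=v_2$. It follows that among the points of any one state, either all first components agree or all second components agree.

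Let $X_i=\{u_i:u\in X\}$ and $d_i=\dim X_i$. Each component determines the state, so

$$|X|=|X_1|+|X_2|-s. \tag{8}$$

Let $K_i$ be the span of the differences $u_i-v_i$ with $g(u)=g(v)$. The differences $u-v$ with $g(u)=g(v)$ span $K_1\times K_2$. As the states are affinely independent,

$$d_i=s-1+\dim K_i,\qquad d=s-1+\dim K_1+\dim K_2. \tag{9}$$

*Step 3: $X_1$ is affinely equivalent to a clique with fewer coordinates.* We define a matrix $\widetilde A$ and extend the points of $X_1$ as follows.

- If $s=1$, let $\widetilde A=A_1$ and leave the points unchanged.
- If $s=2$, let $\widetilde A=[A_1\ \ g_1-g_2]$. Append to $u_1$ the entry $0$ in state $g_1$ and the entry $1$ in state $g_2$.
- If $s=3$, append to $u_1$ the unit vector $e_a\in\mathbb R^3$ in state $g_a$, and let

$$\widetilde A=\begin{pmatrix}A_1&-g_1&-g_2&-g_3\\0&1&1&1\end{pmatrix}.$$

In every case $\widetilde A$ has fewer columns than $A$. The appended entries are affine functions of $u_1$ on $X_1$, so the dimension remains $d_1$.

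For $s\le2$ the matrix $\widetilde A$ is regular by Step 1. For $s=3$, let $(y,\tau)$ be an elementary vector of its kernel. If $\tau=0$, then $y$ is elementary for $A_1$. Otherwise choose $a$ with $\tau_a\ne0$, and let $b,c$ be the other two indices. Eliminating $\tau_a=-\tau_b-\tau_c$ shows that $(y,\tau_b,\tau_c)$ is elementary for

$$[A_1\ \ g_a-g_b\ \ g_a-g_c],$$

which is regular by Step 1. So all nonzero entries of $(y,\tau)$ other than $\tau_a$ have the same absolute value. If $\tau$ had three nonzero entries, varying $a$ would give $|\tau_1|=|\tau_2|=|\tau_3|$, which is impossible with sum zero. Thus $\tau$ has two nonzero entries, and they are opposite. Hence $\widetilde A$ is regular.

The difference of two extended points lies in $\ker\widetilde A$ and has entries $0,\pm1$. If their states agree, it is a circuit of $L$ supported on $A_1$, padded with zeros. If their states differ, its part in $A_1$ is supported on linearly independent columns, and its appended part is $\pm1$ or $e_a-e_b$. In both cases it is elementary. The extended points therefore form a clique.

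By induction $|X_1|\le f(d_1)$, and symmetrically $|X_2|\le f(d_2)$. The function $f$ is convex and $f(s-1)=s$. By (9), $d_i\ge s-1$ and $d_1+d_2=d+(s-1)$. So (8) gives

$$|X|\le f(d_1)+f(d_2)-s\le f(d)+f(s-1)-s=f(d). \qquad ∎$$

## 4. Models for one convex function

We now let the whole model depend on the breakpoints and on the function values.

**Theorem 4.** *Let $\widehat\phi$ be convex or concave, with $k$ pieces of distinct slopes. Every totally unimodular model of $\widehat\phi$ satisfies*

$$t\ge\dim Q+1\ge\frac{k+1}{3}.$$

**Proof.** We may assume that $\widehat\phi$ is convex. Let $P_\ell=(a_\ell,b_\ell)$. We first show that for $j\ge\ell+2$,

$$R,R'\in\Gamma\ \text{ and }\ R+R'=P_\ell+P_j\quad\text{imply}\quad\{R,R'\}=\{P_\ell,P_j\}. \tag{10}$$

Let $\bar x=(a_\ell+a_j)/2$. The function $\psi(\tau)=\widehat\phi(\bar x-\tau)+\widehat\phi(\bar x+\tau)$ is convex and even. If (10) fails, then $\psi(\tau_1)=\psi(\tau_2)$ for some $0\le\tau_1<\tau_2$, one of which equals $(a_j-a_\ell)/2$. Then $\psi$ is constant on $[-\tau_2,\tau_2]$, and both of its convex summands are affine there. So $\widehat\phi$ is affine on $[a_\ell,a_j]$, contrary to the assumption on the slopes. This proves (10).

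Append the slack variables of (2) to $u$. This identifies $Q$ with the solutions of a system

$$Au=\beta'',\qquad\text{slack variables}\ \ge0,$$

where $A$ is totally unimodular and $\beta''$ is integer. The extreme points of $Q$ are integer, and $\pi$ maps every integer point of $Q$ into $\Gamma$. Hence $\pi(Q)=\operatorname{conv}\Gamma$. Each $P_\ell$ is an extreme point of this set, and so it is the image of an integer point of $Q$.

Choose a linear function $c$ with distinct values on the finitely many integer points of $Q$. For each even $\ell$, let $u^\ell$ minimize $c$ among the integer points of $Q$ with image $P_\ell$. We claim that the $u^\ell$ form a clique of $\ker A$.

Suppose that $u^j-u^\ell$ is not a circuit, for some even $j>\ell$. By (F1) it is a sum of at least two circuits that agree with it in sign. Let $C$ be one of them, and put

$$u'=u^\ell+C,\qquad u''=u^j-C .$$

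These integer points lie coordinatewise between $u^\ell$ and $u^j$, so they belong to $Q$. Each differs from both $u^\ell$ and $u^j$. Since $u'+u''=u^\ell+u^j$, it follows from (10) that one of them has image $P_\ell$ and the other has image $P_j$. The choice of $u^\ell$ and $u^j$ now gives

$$c(u')+c(u'')>c(u^\ell)+c(u^j),$$

which contradicts $u'+u''=u^\ell+u^j$.

The clique has at least $(k+1)/2$ points and dimension at most $\dim Q$. Theorem 3 gives $(k+1)/2\le\frac32(\dim Q+1)$. Finally, a polytope of positive dimension has at least $\dim Q+1$ facets. ∎

Since Theorem 4 bounds the dimension of $Q$, it bounds the number of variables as well as the number of inequalities. For every convex or concave function with $k$ distinct slopes, Model I is thus within a factor of six of the fewest inequalities that a totally unimodular model can have.

Neither assumption of Theorem 4 can be omitted. Without total unimodularity, the model of Beach, Hildebrand and Huchette (2022) for the interpolant of $x^2$ is exponentially smaller than the bound. Without convexity or concavity, consider the triangular wave with $a_\ell=\ell$, even $k$, and values $0,1,0,\dots,0$. It has the totally unimodular model

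$$x=2n+y_1+y_2,\qquad \widehat\phi(x)=y_1-y_2,\qquad 1\ge y_1\ge z\ge y_2\ge0,\qquad 0\le n\le k/2-1,$$

with integer $z$ and $n$, and six inequalities.

We have proved the bound of order $\sqrt k$ on the number of integer variables only for universal models. Whether it also holds for a totally unimodular model built for one convex function remains open, as do the best constants in Theorems 2 and 4.
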